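# A Short Proof of the Asymptotic Optimality of the Observation Scheduling CuSum Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker who monitors a system for an abrupt change takes either a cheap or an expensive observation at each time instant. Ren, Johansson and Shi showed that their observation scheduling CuSum (OS-CuSum) algorithm asymptotically minimizes Lorden's detection delay under constraints on the average run length to false alarm (ARLFA) and on the average sampling cost. We give a short, self-contained proof of this theorem under its original assumptions: independent observations with known densities, finite and positive Kullback–Leibler divergences, and an expensive sequence that is the more informative one. Each constraint follows from one supermartingale, the delay bound from one pathwise inequality, and the matching lower bound from Jensen's inequality. The proof also gives an explicit admissible crossing probability, which depends on neither threshold of the algorithm and meets the cost constraint at every horizon.**

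Keywords: quickest change detection, minimax, observation scheduling, CuSum, supermartingale.

## I. Introduction

*Motivations:* When accurate measurements are expensive, it is natural to rely on cheap ones until they suggest that a change has occurred. The OS-CuSum algorithm of Ren, Johansson and Shi [1] builds this idea into Page's cumulative sum (CuSum) test [2]. It takes expensive observations only while its statistic is at or above a switching threshold, and each attempt to reach that threshold from below succeeds with probability $p$. The main theorem of [1] (Theorem 2 there) says that, for small $p$, the algorithm respects the sampling budget and loses nothing in first-order detection delay.

The proof in [1] decomposes the algorithm into two-sided sequential probability ratio tests. It obtains the ARLFA by comparison with two auxiliary CuSum procedures, and the cost from alternating renewal theory. The delay bound uses CuSum asymptotics and an equalizer property whose proof follows [3]. The lower bound uses two lemmas based on the strong law to verify the hypothesis of a theorem of Lai [4]. The aim of this paper is to show that none of these tools is needed.

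*Contributions:* We prove Theorem 2 of [1] in full (Theorem 1), together with the lower bound that makes it an optimality statement (Lemma 1). There are four independent steps.

1. Every procedure with delay $d$ has ARLFA at most $d\,e^{1+Id}$, where $I$ is the larger of the two information numbers. This is Jensen's inequality summed over the change times.
2. The exponential of the statistic grows by at most one per step in pre-change mean. This gives the ARLFA constraint for every $p$.
3. The number of expensive samples up to time $n$ has an exponential moment of size $e^{O(pn)}$, and no alarm occurs by time $n$ with probability at least $(1-p)^n$. Dividing the two bounds controls the cost conditioned on no alarm.
4. The excess of the statistic over the switching threshold dominates the log-likelihood ratio of the expensive samples. This bounds the delay from every initial state.

Beyond elementary conditioning, the only tools are Markov's and Jensen's inequalities and optional stopping at bounded times. The multi-channel results of [1] are separate statements and are not treated here.

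*Other Related Works:* We know of no proof of the theorem other than that in [1]. The closest later analysis is by Lubenia and Banerjee [5], who treat unknown post-change models in [6]. It concerns a different algorithm, in which runs of cheap samples are truncated, and a cost that is not conditioned on the absence of an alarm. It relies on the renewal reward theorem and on [4]. For controlled sensing, Veeravalli, Fellouris and Moustakides [7] deduce the lower bound from [4] under a second moment condition, which is not assumed here.

Several of our ingredients are known. In Step 1, combining a change of measure with Jensen's inequality goes back to Wald's bound on the expected sample size [8], on which Lorden's lower bound [9] rests. Weighting change times by survival probabilities appears in Moustakides [10]. Cao [11] also avoids concentration arguments by averaging a stopped divergence over change times, under a finite-window false alarm constraint. Step 2 is the standard Shiryaev–Roberts argument; see, e.g., [7, Lemma 1]. Step 3 uses a geometric drift function of the usual kind [12]. Step 4 builds on the view of such algorithms as a CuSum test with pauses, due to Banerjee and Veeravalli [13]. The subsequence of expensive samples is also used in the multi-channel analysis of [1, Lemma 6], with a last exit time and a second moment condition. We use a geometric series instead.

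*Paper Organization:* Section II fixes the model. Section III recalls the algorithm and states the results, and Section IV concludes. The two appendices contain the complete proofs.

*Notations:* We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\mathbf 1_A$ for the indicator of $A$. The Kullback–Leibler divergence is $\mathbf I(g\|f)=\int g\ln(g/f)$.

## II. Problem Setup

The model is that of [1]. The observations $X_k$ and $Y_k$, $k\ge1$, have densities $f_X,f_Y$ for $k<\nu$ and $g_X,g_Y$ for $k\ge\nu$, where $\nu$ is the unknown change time. Variables $\varepsilon_k$, uniform on $(0,1)$, are available for randomization. All these variables are independent. We write $\mathbb P_\nu,\mathbb E_\nu$ when the change time is $\nu$, and $\mathbb P_\infty,\mathbb E_\infty$ when no change occurs.

**Assumption 1.** *The divergences $I_X=\mathbf I(g_X\|f_X)$, $I_Y=\mathbf I(g_Y\|f_Y)$, $\mathbf I(f_X\|g_X)$ and $\mathbf I(f_Y\|g_Y)$ all lie in $(0,\infty)$.*

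At time $k$ the decision maker sees $Z_k=X_k$ at cost $c_X$ if $\gamma_k=0$, and $Z_k=Y_k$ at cost $c_Y>c_X$ if $\gamma_k=1$. Let $\mathcal F_k=\sigma(Z_i,\varepsilon_i:i\le k)$, with $\mathcal F_0$ trivial. A *procedure* consists of $\mathcal F_{k-1}$-measurable choices $\gamma_k$, $k\ge1$, and a stopping time $T\ge1$. We denote it simply by $T$. In the analysis, sampling is allowed to continue after $T$.

Let $\ell_X=\ln(g_X/f_X)$ and $\ell_Y=\ln(g_Y/f_Y)$. Let $\ell_k$ equal $\ell_X(Z_k)$ if $\gamma_k=0$ and $\ell_Y(Z_k)$ if $\gamma_k=1$. By Assumption 1, the pre- and post-change laws of each sequence are distinct and mutually absolutely continuous. Hence

$$\mathbb E_\infty[e^{\ell_k}\mid\mathcal F_{k-1}]=1, \tag{1}$$

and the Bhattacharyya coefficient $\rho=\int\sqrt{f_Yg_Y}$ satisfies

$$\int e^{\ell_Y/2}f_Y=\int e^{-\ell_Y/2}g_Y=\rho<1. \tag{2}$$

Let $N_n=\gamma_1+\dots+\gamma_n$ count the expensive samples. Lorden's delay and the average pre-change cost are

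$$d_L(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],$$

$$c(T)=c_X+(c_Y-c_X)\limsup_{n\to\infty}\frac1n\mathbb E_\infty[N_n\mid T>n].$$

In [1] the delay is conditioned on the past observations alone. Including the past $\varepsilon_i$ makes no difference for nonrandomized procedures and can only increase the delay of randomized ones. Our upper bound therefore holds under either convention.

**Problem 1.** *Given $\zeta>1$ and $c_X<\bar c\le c_Y$, minimize $d_L(T)$ subject to*

$$\mathbb E_\infty[T]\ge\zeta, \tag{3}$$

$$c(T)\le\bar c. \tag{4}$$

## III. Main Results

### A. The Observation Scheduling CuSum Algorithm

Fix $0<b<a$ and $0<p\le1$. The algorithm of [1] starts from $s_0=0$ and sets

$$\gamma_k=\mathbf 1_{\{s_{k-1}\ge b\}},\qquad \tilde s_k=(s_{k-1}+\ell_k)^+,$$

$$s_k=\begin{cases}b\,\mathbf 1_{\{\varepsilon_k\le p\}},&\text{if } s_{k-1}<b\le\tilde s_k,\\ \tilde s_k,&\text{otherwise.}\end{cases}$$

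It stops at $T_{(a,b,p)}=\inf\{k:s_k\ge a\}$. We call a step with $s_{k-1}<b\le\tilde s_k$ an *attempt*. An attempt moves the statistic to $b$ with probability $p$, and to $0$ otherwise.

### B. Asymptotic Optimality

We begin with the benchmark that no procedure can beat. Its asymptotic form (6) is Lemma 1 of [1].

**Lemma 1.** *Let Assumption 1 hold and put $I=\max(I_X,I_Y)$. Every procedure with $d=d_L(T)<\infty$ satisfies*

$$\mathbb E_\infty[T]\le d\,e^{1+Id}. \tag{5}$$

*Consequently, as $\zeta\to\infty$,*

$$\inf\{d_L(T):\mathbb E_\infty[T]\ge\zeta\}\ge\frac{\ln\zeta}{I}(1+o(1)). \tag{6}$$

*Proof:* See Appendix A. ∎

The next result is Theorem 2 of [1], with an explicit value of $p^*$.

**Theorem 1.** *Let Assumption 1 hold, let $c_X<\bar c\le c_Y$, and put*

$$\beta=\frac{\bar c-c_X}{c_Y-c_X},\qquad K=\frac{2}{1-\rho},\qquad p^*=\frac{\beta}{\beta+K^2}.$$

*For all $\zeta>1$, $0<b<\ln\zeta$ and $p\in(0,p^*]$, the procedure $T_{(\ln\zeta,b,p)}$ satisfies (3) and (4). For fixed $b$ and $p$, as $\zeta\to\infty$,*

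$$d_L(T_{(\ln\zeta,b,p)})\le\frac{\ln\zeta}{I_Y}(1+o(1)). \tag{7}$$

*In particular, if $I_X\le I_Y$, the procedure is first-order asymptotically optimal for Problem 1.*

*Proof:* See Appendix B. ∎

**Remark 1.** *The value $p^*$ does not depend on $\zeta$, on $b$, or on the densities of the cheap observations. It is sufficient, and we do not claim that it is the largest admissible value. The restriction $p\le p^*$ is used only for the cost, which is then bounded at every horizon $n$. Both (3) and (7) hold for every $p\in(0,1]$.*

## IV. Conclusion and Future Works

The asymptotic optimality of the OS-CuSum algorithm has been reduced to four non-asymptotic inequalities, Lemmas 1–4, each proved directly from the definitions under Assumption 1. It would be useful to have an equally simple cost bound that improves as $b$ grows, since this would permit a larger crossing probability.

## Appendix A: Proof of Lemma 1

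Note that $d\ge1$ because $T\ge1$. Fix $\nu$ with $\mathbb P_\infty\{T\ge\nu\}>0$. The event $\{T\ge\nu\}$ belongs to $\mathcal F_{\nu-1}$, so it has the same probability under $\mathbb P_\nu$ and $\mathbb P_\infty$. On this event, put

$$D_\nu=T-\nu+1,\qquad \Lambda_\nu=\sum_{k\ge\nu}\ell_k\mathbf 1_{\{T\ge k\}}.$$

For $k\ge\nu$ we have $\{T\ge k\}\in\mathcal F_{k-1}$ and $\mathbb E_\nu[\ell_k\mid\mathcal F_{k-1}]\le I$. The definition of $d$ and termwise integration therefore give

$$\mathbb E_\nu[D_\nu\mid T\ge\nu]\le d,\qquad \mathbb E_\nu[\Lambda_\nu\mid T\ge\nu]\le Id.$$

Termwise integration is legitimate because $d<\infty$ and $\mathbb E_\nu[\,|\ell_k|\mid\mathcal F_{k-1}]$ is bounded by a constant.

On $\mathcal F_n$, $n\ge\nu$, the density of $\mathbb P_\infty$ with respect to $\mathbb P_\nu$ is $e^{-(\ell_\nu+\dots+\ell_n)}$. Apply this on each event $\{T=n\}$ and then use Jensen's inequality. With the convention $e^{-\infty}=0$,

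$$\mathbb E_\infty[e^{-D_\nu/d}\mid T\ge\nu]=\mathbb E_\nu[e^{-D_\nu/d-\Lambda_\nu}\mid T\ge\nu]\ge e^{-1-Id}.$$

Multiplying by $\mathbb P_\infty\{T\ge\nu\}$ and summing over $\nu$ yields

$$e^{-1-Id}\,\mathbb E_\infty[T]\le\mathbb E_\infty\Big[\sum_{\nu=1}^{T}e^{-(T-\nu+1)/d}\Big]\le\sum_{j\ge1}e^{-j/d}\le d.$$

This is (5). Now suppose that $\mathbb E_\infty[T]\ge\zeta$. Either $d>(\ln\zeta)/I$, or (5) gives $Id\ge\ln\zeta-1-\ln((\ln\zeta)/I)$. This proves (6). ∎

## Appendix B: Proof of Theorem 1

Throughout this appendix, Assumption 1 holds, $0<b<a$, and $T=T_{(a,b,p)}$. We treat the ARLFA, the cost and the delay in turn.

**Lemma 2.** *For $0<p\le1$, $\ \mathbb E_\infty[T]\ge e^a$.*

*Proof:* Let $U_k=e^{s_k}\mathbf 1_{\{s_k>0\}}$, so that $U_0=0$. Since $s_k\le(s_{k-1}+\ell_k)^+$,

$$U_k\le e^{s_{k-1}+\ell_k}\le(1+U_{k-1})e^{\ell_k}.$$

By (1), $U_k-k$ is a $\mathbb P_\infty$-supermartingale. Hence

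$$e^a\,\mathbb P_\infty\{T\le n\}\le\mathbb E_\infty[U_{T\wedge n}]\le\mathbb E_\infty[T].$$

If $\mathbb E_\infty[T]=\infty$ there is nothing to prove. Otherwise the left side tends to $e^a$ as $n\to\infty$. ∎

For the cost, we bound an exponential moment of $N_n$. Conditioning on $\{T>n\}$ then enters only through the logarithm of the probability of that event.

**Lemma 3.** *For $0<p<1$ and every $n\ge1$,*

$$\frac1n\mathbb E_\infty[N_n\mid T>n]\le\frac{K^2p}{1-p}.$$

*Proof:* Let $W_k=1$ if $s_k<b$, and $W_k=Ke^{(s_k-b)/2}$ if $s_k\ge b$. Then $W_0=1$ and $W_k\ge1$.

If $\gamma_k=0$, then $s_k\le b$, with equality only if $\varepsilon_k\le p$. Thus

$$\mathbb E_\infty[W_k\mid\mathcal F_{k-1}]\le1-p+pK.$$

If $\gamma_k=1$, then $W_{k-1}\ge K$ and $W_k\le1+W_{k-1}e^{\ell_k/2}$. By (2) and $\rho=1-2/K$,

$$\mathbb E_\infty[W_k\mid\mathcal F_{k-1}]\le(1/K+\rho)W_{k-1}\le e^{-1/K}W_{k-1}.$$

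In both cases $\mathbb E_\infty[e^{\gamma_k/K}W_k\mid\mathcal F_{k-1}]\le(1-p+pK)W_{k-1}$. Iterating gives

$$\mathbb E_\infty[e^{N_n/K}]\le\mathbb E_\infty[e^{N_n/K}W_n]\le(1-p+pK)^n.$$

If $\varepsilon_1,\dots,\varepsilon_n$ all exceed $p$, the statistic stays below $b$ up to time $n$. Hence $\mathbb P_\infty\{T>n\}\ge(1-p)^n$. By Jensen's inequality,

$$\frac1K\mathbb E_\infty[N_n\mid T>n]\le\ln\frac{\mathbb E_\infty[e^{N_n/K}]}{\mathbb P_\infty\{T>n\}}\le n\ln\Big(1+\frac{pK}{1-p}\Big)\le\frac{npK}{1-p}.\qquad∎$$

For the delay, consider a random walk started at zero whose i.i.d. steps are distributed as $\xi=\ell_Y(Y_1)$ under $\mathbb P_1$. Let $\tau_Y(x)$ be its mean time to reach $[x,\infty)$, $x>0$. Define $\tau_X(x)$ likewise. The standard truncation argument shows that

$$\tau_X(x),\ \tau_Y(x)<\infty,\qquad \tau_Y(x)\le\frac{x}{I_Y}(1+o(1))\quad\text{as }x\to\infty. \tag{8}$$

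Indeed, cap the steps at $h>0$, and let $\sigma'$ be the passage time of the capped walk. It is no smaller than the original passage time. At time $\sigma'\wedge n$ the capped walk is at most $x+h$, so optional stopping gives $\mathbb E_1[\xi\wedge h]\,\mathbb E_1[\sigma'\wedge n]\le x+h$. As $h\to\infty$, $\mathbb E_1[\xi\wedge h]\uparrow I_Y>0$. Hence $\tau_Y(x)\le(x+h)/\mathbb E_1[\xi\wedge h]$ for all large $h$, and similarly for $\tau_X$. Taking $h=\sqrt x$ gives the asymptotic bound.

**Lemma 4.** *For $0<p\le1$,*

$$d_L(T)\le\tau_Y(a-b)+\frac{\tau_X(b)}{p(1-\rho)}.$$

*Proof:* Given $\mathcal F_{\nu-1}$ and on $\{T\ge\nu\}$, the delay is the run length of the algorithm started at $s_{\nu-1}$ and fed post-change data. It therefore suffices to bound $\mathbb E_1[T]$ for an arbitrary initial value $s_0\in[0,a)$.

Start from any state below $b$. Up to the next attempt, $\tilde s_k$ is at least the sum of the log-likelihood ratios collected since that start. The attempt thus comes after a mean time of at most $\tau_X(b)$. It succeeds with probability $p$, independently of the past. So from any state below $b$, the mean time to reach $b$ is at most

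$$\sum_{i\ge0}(1-p)^i\tau_X(b)=\tau_X(b)/p. \tag{9}$$

Let $t_0=0$, and let $t_j$ be the time of the $j$th expensive sample. By (9), every $t_j$ is almost surely finite. Since $\{t_j=k\}\in\mathcal F_{k-1}$ and $Y_k$ is independent of $\mathcal F_{k-1}$, the samples $Y_{t_1},Y_{t_2},\dots$ are i.i.d. with density $g_Y$. Put $S_j=\sum_{i=1}^{j}\ell_Y(Y_{t_i})$, with $S_0=0$. Then

$$(s_{t_j}-b)^+\ge S_j,\qquad j\ge0. \tag{10}$$

This holds because a cheap step leaves $(s_k-b)^+$ unchanged at zero, while an expensive step gives $(s_k-b)^+\ge s_{k-1}+\ell_k-b=(s_{k-1}-b)^++\ell_k$.

Let $G_j=t_{j+1}-t_j-1$ be the number of cheap samples between $t_j$ and $t_{j+1}$. It is zero unless $s_{t_j}<b$, which by (10) forces $S_j\le0$. By (9), Markov's inequality and (2),

$$\mathbb E_1[G_j]\le\frac{\tau_X(b)}{p}\,\mathbb P_1\{S_j\le0\}\le\frac{\tau_X(b)}{p}\,\mathbb E_1[e^{-S_j/2}]=\frac{\tau_X(b)}{p}\,\rho^j.$$

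Finally, let $\sigma=\inf\{j:S_j\ge a-b\}$, whose mean is $\tau_Y(a-b)$. By (10), $s_{t_\sigma}\ge a$. Hence

$$T\le t_\sigma\le\sigma+\sum_{j\ge0}G_j,$$

and taking expectations proves the lemma. ∎

To obtain Theorem 1, set $a=\ln\zeta$. Lemma 2 gives (3). The condition $p\le p^*$ is equivalent to $K^2p/(1-p)\le\beta$, so Lemma 3 gives $c(T)\le c_X+(c_Y-c_X)\beta=\bar c$, which is (4). The second term in Lemma 4 is finite and does not depend on $\zeta$, so (8) gives (7). When $I_X\le I_Y$, (7) matches the lower bound (6). ∎

## References

[1] X. Ren, K. H. Johansson, and L. Shi, "Quickest change detection with observation scheduling," *IEEE Transactions on Automatic Control*, vol. 62, no. 6, 2017, doi:10.1109/TAC.2016.2609998.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[3] X. Ren, K. H. Johansson, D. Shi, and L. Shi, "Quickest change detection in adaptive censoring sensor networks," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 1, 2018.

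[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[5] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," *arXiv:2509.14186*, 2025.

[6] ——, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," *arXiv:2610.16055*, 2026.

[7] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *arXiv:2310.17223*, 2023.

[8] A. Wald, *Sequential Analysis*. New York: Wiley, 1947.

[9] G. Lorden, "Procedures for reacting to a change in distribution," *The Annals of Mathematical Statistics*, vol. 42, no. 6, pp. 1897–1908, 1971.

[10] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *The Annals of Statistics*, vol. 14, no. 4, pp. 1379–1387, 1986.

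[11] Y. Cao, "The first-order value of free covariates in budgeted risk monitoring," *arXiv:2611.00576*, 2026.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. London: Springer, 1993.

[13] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Transactions on Information Theory*, vol. 59, no. 10, pp. 6917–6931, 2013.
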